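\documentclass[aps,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\CT}{\operatorname{CT}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}

\begin{document}

\title{Signal inference inside a continuous spectrum through short kinetics:\\
sharp thresholds for orthogonally invariant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It has been proposed to detect a signal hidden in the continuous spectrum of a correlation matrix from the kinetics of a Langevin equation driven by that matrix. We determine what any such dynamics can achieve. We consider $N\times N$ matrices with uniformly distributed eigenvectors, whose spectrum is a deformation of order $N^{-1/2}$ of the Marchenko--Pastur, inverse Marchenko--Pastur or Wigner law. We allow every adaptive procedure that uses $m\le N^{1/100}$ matrix--vector products, and obtain an exact variational formula for the smallest asymptotic error. For Gaussian returns with subcritical positive factors of any rank we solve it explicitly: the threshold depends only on the displacements of the two edges of the bulk, and one noiseless trajectory attains it. For general deformations thermal noise helps. Krylov methods with $O(m\log m)$ products match every procedure with $m$ products, and an explicit signal and noisy recursion show that the logarithm cannot be removed.
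\end{abstract}
\maketitle

\section{Introduction}

A physical system can be studied by diagonalizing its Hamiltonian or by watching it relax. The same alternative exists for a large correlation matrix. Principal component analysis takes the first route. It succeeds when an eigenvalue separates from the bulk \cite{BBP}, and for stock returns the bulk that remains is usually attributed to noise \cite{Laloux}. Yet the bulk can carry a signal. When all the eigenvalues are known, weak signals are detected by statistics of the whole spectrum \cite{OMH,CaiMa,Dobriban}. A field-theoretic approach to the same question is reviewed in \cite{DFT}.

Achitouv, Lahoche and Ousmane Samary \cite{ALO} take the second route. They let the inverse correlation matrix drive an $O(N)$ Langevin equation, and report numerically that its kinetics reveals a signal near the upper edge of the bulk of the S\&P 500. Their aim is a detection threshold for this method. If the matrix is diagonalized first, the kinetics is a function of the eigenvalues and adds no information. The kinetic problem proper arises when the dynamics is the only probe of the matrix. How many steps are then needed? Which part of the spectrum matters? Does thermal noise help?

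One step of a discretized dynamics is one product of the matrix with a vector. Lower bounds on the number of such products are known, up to constant or logarithmic factors, for outlying eigenvectors \cite{SER}, linear regression \cite{BHSW} and traces \cite{Hutch}; see \cite{WWZ} for queries of quadratic forms. The closest earlier result is due to Chewi \emph{et al.} \cite{Chewi} and was developed in \cite{BN}. For any orthogonally invariant matrix, it simulates $m$ adaptive products by a block Krylov method with of order $m^2$ products. This quadratic loss is too large to locate a threshold.

We prove three results. All of them assume uniformly distributed eigenvectors, a deformation of the bulk of order at most $N^{-1/2}$, and $m\le N^{1/100}$ products. The exponent has not been optimized.
\begin{enumerate}
\item For the Wigner, Marchenko--Pastur (MP) and inverse MP laws, the smallest error of any adaptive procedure is given by an extremal problem for matrix polynomials that are unitary on the unit circle (Theorem~\ref{th1}).
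\item For Gaussian returns with a subcritical covariance $\Sigma$ of trace $N$, the threshold is $\tr(\Sigma-I)^2\asymp\sqrt{N/m}$. For signals made of positive factors, and $m\to\infty$, we find the exact constant. It involves only the two edges of the bulk (Theorem~\ref{th2}).
\item For the testing problem of Theorem~\ref{th1}, the worst-case price of restricting to Krylov methods is a factor of order exactly $\log m$. The procedure that beats them is a noise-driven linear recursion (Theorem~\ref{th3}).
\end{enumerate}

Section~\ref{sec1} sets up the model and states the variational formula, which Section~\ref{sec2} proves. Section~\ref{sec3} derives the thresholds and Section~\ref{sec4} concludes. Appendix~\ref{AppA} treats the deformed MP law, and Appendix~\ref{AppB} a Gaussian approximation.

\section{The model}\label{sec1}

Let $C$ be the sample covariance matrix of $N$ returns over $P$ days, with $q=N/P\in(0,1)$ fixed. In the basis of the stocks, the Euler scheme for an $O(N)$ Langevin equation with kinetic operator $C^{-1}$ is
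\begin{equation}
x_t=x_{t-1}-\Delta t\,\big[C^{-1}+\ell(|x_{t-1}|^2/N)\big]x_{t-1}+\eta_t ,\label{euler}
\end{equation}
with Gaussian noise $\eta_t$. We allow much more than this.

A \emph{detector with $m$ steps} for a symmetric matrix $A$ chooses $m$ vectors in turn, receives their exact products with $A$, and decides between two hypotheses. Each choice may depend measurably on the earlier answers and on independent randomness. This covers \eqref{euler} for any potential, temperature and number of realizations, $m$ being the total number of steps.

A \emph{Krylov detector} is one that computes only chains $z_i,Az_i,\dots,A^{d_i}z_i$ from independent standard Gaussian vectors $z_i$. The depths satisfy $\sum_id_i=m$ and may be chosen adaptively. This class contains block Krylov methods, stochastic Lanczos quadrature \cite{UCS}, and quenches of \eqref{euler} at zero temperature from Gaussian initial conditions.

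\medskip
We bring the bulk to $[-2,2]$ by an affine change of $A$, and write $y=w+1/w$. Let $Q(w)=1+c_1w+c_2w^2$ be real, with no zero in the closed unit disc, and put $\gamma=\sqrt{1-c_2}$. The reference law is
\begin{equation}
\rho(dy)=\frac{\gamma^2\sqrt{4-y^2}}{2\pi|Q(w)|^2}\,dy,\qquad |w|=1 .
\end{equation}
The Wigner law has $Q=1$. The two cases of interest for returns are
\begin{equation}
A=\frac{C-(1+q)}{\sqrt q},\quad Q=1+\sqrt q\,w;\qquad\quad
A=\frac{(1-q)^2C^{-1}-(1+q)}{\sqrt q},\quad Q=(1+\sqrt q\,w)^2.\label{cases}
\end{equation}
The orthonormal polynomials of $\rho$ are of Bernstein--Szeg\H{o} type \cite{Szego}. They are $p_0=1$ and, for $k\ge1$, are given by either of
\begin{equation}
\frac{Q(u)}{1-yu+u^2}=1+\gamma\sum_{k\ge1}u^kp_k(y),\qquad
\gamma\Big(\frac1w-w\Big)p_k(y)=\frac{Q(w)}{w^{k+1}}-w^{k+1}Q\Big(\frac1w\Big).\label{pk}
\end{equation}
Within distance $O(k^{-2})$ of $[-2,2]$ they satisfy $|p_k|\lesssim k$ and $|p_k'|\lesssim k^3$.

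A signal is a real sequence $(h_k)_{k\ge1}$, which may depend on $N$, with $\sup_k|h_k|=O(N^{-1/2})$. We set $h(w)=\sum_{k\ge1}h_kw^{k-1}$.

\medskip\noindent
\textbf{Assumption (H).} \textit{We have $m\le N^{1/100}$. Under each hypothesis the law of $A$ is invariant under orthogonal conjugation. With probability tending to one, its spectrum is within $O(m^{-2})$ of $[-2,2]$ and, uniformly for $1\le k\le4m$,
\begin{equation}
\frac1N\tr p_k(A)=O(N^{-3/5})\quad\text{(noise)},\qquad
\frac1N\tr p_k(A)=h_k+O(N^{-3/5})\quad\text{(signal)}.
\end{equation}}

Every signal can be realized. It suffices to place the eigenvalues at the quantiles of $\rho$ and of the positive measure $(1+\sum_{k\le4N^{1/100}}h_kp_k)\rho$. Sample covariance matrices are treated in Section~\ref{sec3}.

For rank-one orthogonal projections $\Pi_1,\dots,\Pi_m$ of $\R^m$, form the Blaschke--Potapov product \cite{Potapov}
\begin{equation}
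B(w)=E_1(w)\cdots E_m(w),\qquad E_t(w)=I-\Pi_t+w\Pi_t,\qquad\Psi=B^TB.\label{BP}
\end{equation}
Both $B$ and $\Psi$ are unitary for $|w|=1$. Moreover $\det\Psi=w^{2m}$ and $\Psi(\pm1)=I$. For a matrix Laurent series at $w=0$, let $[\,\cdot\,]_-$ be the part with negative powers, and let $\|\cdot\|^2$ be the sum of the squared Hilbert--Schmidt norms of the coefficients. Define
\begin{equation}
\boxed{\I(B)=\big\|[h\,\Psi^{-1}]_-\big\|^2,\qquad \I_m=\max_B\I(B).}\label{info}
\end{equation}
Only $h_1,\dots,h_{2m}$ enter. The restriction to $B=\operatorname{diag}(w^{d_i})$ gives
\begin{equation}
\I_m^{\rm Kr}=\max_{\sum_id_i=m}\ \sum_i\sum_{k\le2d_i}h_k^2 .
\end{equation}
The \emph{error} of a detector is the sum of its probabilities of false alarm and of missed detection.

\begin{theorem}\label{th1}
Under (H), as $N\to\infty$, the smallest error of a detector with $m$ steps is
\begin{equation}
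\boxed{\erfc\Big(\tfrac14\sqrt{N\,\I_m}\Big)+o(1).}
\end{equation}
For Krylov detectors the same holds with $\I_m^{\rm Kr}$ in place of $\I_m$.
\end{theorem}

\section{Analysis in the quenched regime}\label{sec2}

To leading order, the scalar products of the vectors produced by a dynamics are self-averaging. The signal lies in their fluctuations of relative order $N^{-1/2}$. We show that a detector makes linear measurements of these fluctuations, and we identify the measurements.

Let $Z$ be an $N\times m$ standard Gaussian matrix independent of $A$, with columns $z_i$, and put
\begin{equation}
H_k=\frac{Z^Tp_k(A)Z}{\sqrt N},\qquad H(w)=\sum_{k\ge1}H_kw^{k-1},
\end{equation}
the series being formal. For a vector of polynomials $v\in\R^m[y]$ write $Z[v]=\sum_iv^i(A)z_i$. The form
\begin{equation}
\Lambda(u,v)=Z[u]\cdot Z[v]/\sqrt N
\end{equation}
is linear in the $H_k$, as one sees by expanding $uv^T$ on the $p_k$. It satisfies $\Lambda(yu,v)=\Lambda(u,yv)$.

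A \emph{design} starts from the space of constants $W_0=\R^m$. At step $t\le m$ it chooses $v_t\in W_{t-1}$, sets $W_t=W_{t-1}+\R\,yv_t$, and observes $\Lambda$ on $W_t\times W_t$. The choice may depend on earlier observations and on independent randomness. A design sees only $H_0,\dots,H_{2m}$. It is a detector, since step $t$ costs the single product $AZ[v_t]$.

\begin{lemma}\label{sim}
For every detector with $m<N/2$ steps there is a design that reproduces the law of its answers under all orthogonally invariant laws of $A$. For a Krylov detector one can take $W_m=\{v:\deg v^i\le d_i\}$.
\end{lemma}

\begin{proof}
We run the detector on $O^TAO$, where $O$ is Haar distributed and is revealed progressively, as in \cite{Lu}; compare \cite{Chewi}. At any time $O$ is known on a subspace $E$. Conditionally on this and on $A$, it is a uniform isometry from $E^\perp$ onto $(OE)^\perp$.

Suppose that query $t$ has a component in $E^\perp$. We send its direction to the normalized projection of the unused vector $z_t$ on $(OE)^\perp$, which has the required law, and we enlarge $E$. We then multiply the image of the query by $A$. If the result has a component in $(OE)^\perp$, we draw the preimage of its direction uniformly in $E^\perp$ and enlarge $E$ again.

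By induction, the image of query $t$ is $Z[v_t]$ with $v_t\in W_{t-1}$, and after step $t$ we have $OE\subset Z[W_t]$. All coefficients, including the coordinates of the answer, are computed from $\Lambda$ on $W_t$ and from the independent draws.

For a Krylov detector, $(A,Z)$ is jointly invariant under rotations. Hence the vectors $A^jz_i$ can be generated one by one from their scalar products and independent uniform directions.
\end{proof}

\begin{lemma}\label{clt}
Under (H), $(H_0,\dots,H_{2m})$ is within $o(1)$ in total variation of a family of independent symmetric Gaussian matrices, with variance $1$ off the diagonal and $2$ on it. The mean of $H_0$ is $\sqrt N I$. For $k\ge1$ the mean of $H_k$ is $0$ under noise and $\sqrt Nh_kI$ under signal.
\end{lemma}

The proof is in Appendix~\ref{AppB}. The next lemma is the key step.

\begin{lemma}\label{alg}
Suppose that each of the first $t$ steps of a design enlarges $W$. Then there is a product $B_t=E_1\cdots E_t$ as in \eqref{BP} such that
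\begin{equation}
W_t=\{v\in\R^m[y]:\ B_t(w)^Tv(w+1/w)\text{ has no pole at }w=0\}.\label{W}
\end{equation}
Every such product arises from some design. Observing $\Lambda$ on $W_t$ is equivalent to observing $H_0$ and the class of $H(w)$ modulo
\begin{equation}
\mathcal K_t=\{B_t\Gamma B_t^T:\ \Gamma\text{ a power series with real symmetric coefficients}\}.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{W} holds for $t=0$. Assume it for $t-1$ and write $B_{t-1}^Tv_t=c+O(w)$, so that
\[
B_{t-1}^Tyv_t=c/w+O(1).
\]
The step enlarges $W$ exactly when $c\ne0$. Let $\Pi_t$ project on $c$. Then $B_t^Tu=E_tB_{t-1}^Tu$ has no pole if and only if the polar part of $B_{t-1}^Tu$ is a multiple of $c/w$. This means $u\in W_{t-1}+\R\,yv_t$, which proves \eqref{W}.

Let $V_t$ be the span of $v_1,\dots,v_t$. Then $W_t=\R^m\oplus yV_t$ and $\dim V_t=t$. The map $v_t\mapsto c$ on $W_{t-1}$ has kernel $\{v:yv\in W_{t-1}\}=V_{t-1}$, of codimension $m$. It is therefore onto, and every $\Pi_t$ can be chosen.

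The values of $\Lambda$ on constants give $H_0$, so by linearity we may take $H_0=0$. Write $\CT$ for the constant term of a Laurent series at $w=0$. The second formula in \eqref{pk} gives
\begin{equation}
\CT\Big[\frac{\gamma w(1-w^2)}{Q(w)}\,p_k(y)\,H(w)\Big]=H_k\qquad(k\ge0).\label{CT}
\end{equation}
Consequently $\Lambda(u,v)=\CT[\gamma w(1-w^2)Q^{-1}u^THv]$. If $H\in\mathcal K_t$ and $u,v\in W_t$, then $u^THv$ has no pole by \eqref{W}, and $\Lambda(u,v)=0$. Thus the observations vanish on $\mathcal K_t$.

It remains to count dimensions. In a basis starting with $c$, the matrices $E_t\Gamma E_t$ are those whose first row is divisible by $w$ and whose first entry is divisible by $w^2$. These are $m+1$ conditions, so $\mathcal K_t$ has codimension $(m+1)t$.

We check by induction that the observations impose all of these conditions. Suppose that they vanish on $W_t$. By the induction hypothesis $H=B_{t-1}\Gamma B_{t-1}^T$, with $\Gamma=\Gamma_0+w\Gamma_1+\cdots$. For $u\in W_{t-1}$ with $B_{t-1}^Tu=c'+O(w)$ we have
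\[
0=\Lambda(u,yv_t)=\gamma\,c'^T\Gamma_0c .
\]
Since $c'$ is arbitrary, $\Gamma_0c=0$. It follows that
\[
0=\Lambda(yv_t,yv_t)=\gamma\,c^T\Gamma_1c .
\]
These are exactly the $m+1$ conditions, and so $H\in\mathcal K_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
By Lemma~\ref{sim} it suffices to consider designs. A design is a randomized function of $(H_0,\dots,H_{2m})$. By Lemma~\ref{clt} we may take these matrices Gaussian, at a cost $o(1)$ that is uniform over designs. A step that does not enlarge $W$ can be replaced by one that does.

Fix a nonadaptive design, with product $B$. The space $\mathcal K_m$ contains all symmetric series divisible by $w^{2m}$. By Lemma~\ref{alg}, the design observes $H_0$, which carries no signal, and the projection of $H$ on the orthogonal complement of $\mathcal K_m$. Truncate $h$ after $h_{2m}$. Since $B$ is unitary on the circle,
\begin{equation}
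\min_\Gamma\|hI-B\Gamma B^T\|^2=\min_\Gamma\|h\Psi^{-1}-\Gamma\|^2=\I(B).\label{dist}
\end{equation}
The centered Gaussian density is proportional to $e^{-\|H\|^2/4}$. The problem is thus a Gaussian shift of squared length $N\I(B)/2$, whose smallest error is $\erfc(\sqrt{N\I(B)}/4)$.

Now let the design be adaptive, and put $D^2=N\I_m/2$. Each step reveals the projection of $H$ on a subspace that is determined by the past and is orthogonal to the earlier ones. Under noise, the log-likelihood ratio is therefore $\sum_t\xi_t-V/2$. Here each $\xi_t$ is centered Gaussian given the past, and the conditional variances add up to $V=N\I(B)/2\le D^2$.

Give the design one more observation, of law $\mathcal N(0,1)$ under noise and $\mathcal N(\sqrt{D^2-V},1)$ under signal. This cannot increase the smallest error. The conditional variances now add up to the constant $D^2$. The exponential martingale then shows that the log-likelihood ratio has exactly the law $\mathcal N(-D^2/2,D^2)$. Hence adaptivity cannot beat the best fixed $B$.

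For Krylov detectors the same argument applies with $B=\operatorname{diag}(w^{d_i})$.
\end{proof}

\section{Signal detection thresholds}\label{sec3}

\subsection{Factor signals in stock returns}

Let $C=P^{-1}\sum_{j\le P}r_jr_j^T$, where the $r_j$ are independent centered Gaussian vectors of covariance $\Sigma$. Under noise $\Sigma=I$. Under signal, $\Sigma$ has Haar distributed eigenvectors and eigenvalues $1+\sqrt q\,\theta_j$, where
\begin{equation}
\sum_j\theta_j=0,\qquad|\theta_j|\le\theta_*<1,\qquad S:=\sum_j\theta_j^2=O(\sqrt N).\label{signal}
\end{equation}
The first condition keeps $\tr\Sigma=N$. The second, with $\theta_*$ fixed, keeps every eigenvalue in the bulk. The rank of the signal is arbitrary. Put
\begin{equation}
s_\pm=\sum_j\frac{\theta_j^2}{1\mp\theta_j},\qquad
\kappa_\pm=\begin{cases}(1\pm\sqrt q)^2&\text{for products with }C,\\ 1-q&\text{for products with }C^{-1}.\end{cases}
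\end{equation}
To first order, the signal moves the edges $x_\pm=(1\pm\sqrt q)^2$ by $\pm x_\pm\sqrt q\,s_\pm/N$; see \eqref{J}.

\begin{theorem}\label{th2}
Assume \eqref{signal}, $m\to\infty$ and $m\le N^{1/100}$. Consider detectors that use $m$ products with $C$, or $m$ products with $C^{-1}$.

(a) The smallest error tends to $1$ if $mS^2/N\to0$, and to $0$ if $mS^2/N\to\infty$.

(b) If also $\min_j\theta_j\ge-o(1)$, the smallest error is
\begin{equation}
\boxed{\erfc\sqrt{\frac{m\,(\kappa_+s_+^2+\kappa_-s_-^2)}{32N}}+o(1).}
\end{equation}
It is attained by one chain $z,Az,\dots,A^mz$.
\end{theorem}

The condition in (b) holds when $\Sigma$ is the identity plus a positive semidefinite factor term, rescaled to trace $N$, and the rescaling tends to $1$.

\begin{proof}
Put $L(z)=\sum_j\log(1-\theta_jz)$, so that
\[
L'(z)=-z\sum_j\frac{\theta_j^2}{1-\theta_jz}.
\]
Appendix~\ref{AppA} shows that (H) holds for the matrices \eqref{cases}, with $h(w)=R(w)/(1-w^2)$ and
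\begin{equation}
NR(w)=\begin{cases}-(1+\sqrt q\,z)L'(z),\quad z=w,&\text{for }C,\\[1mm]
\sqrt{1-q}\;L'(z),\quad z=-\dfrac{w+\sqrt q}{1+\sqrt q\,w},&\text{for }C^{-1}.\end{cases}\label{R}
\end{equation}
The function $R$ is holomorphic and $O(S/N)$ on a fixed disc of radius larger than one. Set
\[
\mathcal R=\tfrac12\big(R(1)^2+R(-1)^2\big)=\frac{\kappa_+s_+^2+\kappa_-s_-^2}{2N^2}\asymp\frac{S^2}{N^2}.
\]

\emph{One chain.} Subtracting the poles of $h$ at $\pm1$ gives, for some $\varrho<1$,
\[
h_k=\tfrac12\big(R(1)+(-1)^{k-1}R(-1)\big)+O(\varrho^kS/N).
\]
A single chain therefore has $\I=\sum_{k\le2m}h_k^2=(m+O(1))\mathcal R$.

\emph{All detectors.} We claim that, for $a,b\ge0$,
\begin{equation}
|R|^2\le a|1+w|^2+b|1-w|^2\ \text{ on the circle}\quad\Longrightarrow\quad\I_m\le2m(a+b).\label{chord}
\end{equation}
We have $[h\Psi^{-1}]_-=[h(\Psi^{-1}-I)]_-$. The latter product has no pole on the circle, because $\Psi(\pm1)=I$. With integrals taken for the uniform probability on the circle, Parseval's identity gives
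\begin{equation}
\I(B)\le\int|h|^2\,\|\Psi-I\|_{\rm HS}^2
\le a\int\frac{\|\Psi-I\|_{\rm HS}^2}{|1-w|^2}+b\int\frac{\|\Psi-I\|_{\rm HS}^2}{|1+w|^2}.
\end{equation}
Write $\Psi=\sum_k\Psi_kw^k$. By unitarity and $\sum_k\Psi_k=I$,
\[
\|\Psi-I\|_{\rm HS}^2=2\operatorname{Re}\tr(I-\Psi)=\sum_k|1-w^k|^2\tr\Psi_k .
\]
The first integral is thus $\sum_kk\tr\Psi_k=\tr\Psi'(1)=(\log\det\Psi)'(1)=2m$. The same computation for $\Psi(-w)$ gives $2m$ for the second. This proves \eqref{chord}.

Taking $a=b=\frac14\sup|R|^2$ gives $\I_m\asymp mS^2/N^2$, and (a) follows from Theorem~\ref{th1}.

For (b), replace $\theta_j$ by $\vartheta_j=\max(\theta_j,0)$ in the denominators of $L'$. This changes $R$ by $o(S/N)$ on the circle. With $\mathcal P_\vartheta=(1-\vartheta^2)/|1-\vartheta z|^2$, the modified function satisfies
\begin{equation}
|L'(z)|^2=\sum_{i,j}\theta_i^2\theta_j^2\,\frac{\mathcal P_{\vartheta_i}+\mathcal P_{\vartheta_j}}{2(1-\vartheta_i\vartheta_j)},\qquad|z|=1 .
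\end{equation}
Let $x=|1+\sqrt q\,z|^2\in[x_-,x_+]$. For $\vartheta>0$, the kernel $\mathcal P_\vartheta$ is a positive multiple of $1/(x_\vartheta-x)$ with $x_\vartheta>x_+$, while $\mathcal P_0=1$. So $x\mathcal P_\vartheta$ is convex in $x$, and $\mathcal P_\vartheta$ is convex in $1/x$.

In both cases of \eqref{R}, the modified $|R|^2$ is therefore a convex function of $y\in[-2,2]$, and it lies below its chord. Since $|1\pm w|^2=2\pm y$, we may apply \eqref{chord} with
\[
a=\tfrac14R(1)^2+o(\mathcal R),\qquad b=\tfrac14R(-1)^2+o(\mathcal R).
\]
Hence $\I_m\le(1+o(1))m\mathcal R$, which is what one chain achieves.
\end{proof}

\subsection{What a noisy trajectory measures}

Let $T$ be a real, strictly upper triangular $m\times m$ matrix. The equation
\begin{equation}
X(I+T^2)=AXT+Z\label{rec}
\end{equation}
determines the columns of $X$ one after the other, with a fresh noise vector at each step. Computing $AX$ is a design with $m$ steps. We write $\I[T]$ for its value in \eqref{info}.

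\begin{lemma}\label{lang}
For all $a_1,\dots,a_m\in\R^m$, not all zero, and with $(e_t)$ the standard basis,
\begin{equation}
\I[T]\ge\frac{\big(\sum_te_t^Th(T)a_t\big)^2}{\sum_t\sum_{k\ge0}|T^ka_t|^2}.
\end{equation}
\end{lemma}

\begin{proof}
The first formula in \eqref{pk} gives, for a matrix $M$ independent of $y$,
\[
y\,(I-yT+T^2)^{-1}=M+\gamma\sum_{k\ge1}p_k(y)\,T^{k-1}(I+T^2)Q(T)^{-1}.
\]
The matrix $(I+T^2)Q(T)^{-1}$ is invertible. So $Z^TZ$ and $Z^TAX$ determine $\sum_{k\ge1}H_kT^{k-1}$, and with it the linear form $\sum_{t,k}e_t^TH_kT^{k-1}a_t$.

At $H=hI$ this form equals $\sum_te_t^Th(T)a_t$. Its squared norm is at most the denominator. By \eqref{dist}, $\I[T]$ is the squared length of the observed projection of $hI$, and the Cauchy--Schwarz inequality concludes.
\end{proof}

Let $U$ be the shift, $(Ua)_t=a_{t+1}$. Take $T=\varphi(U)$, where $\varphi$ is a holomorphic self-map of the disc with real coefficients and $\varphi(0)=0$. Identify $a\in\R^m$ with the polynomial $\sum_ta_tu^{t-1}$. Then $T^k$ multiplies by $\bar\varphi^k$ on the circle and discards the negative powers. Hence, with $h(\varphi(u))=\sum_jf_ju^j$,
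\begin{equation}
e_t^Th(T)a=\sum_{j\ge0}f_j\,a_{t+j},\qquad
\sum_{k\ge0}|T^ka|^2\le\int\frac{|a(u)|^2}{1-|\varphi(u)|^2}.\label{toep}
\end{equation}

\noindent\textbf{Remark.} With a constant mass $\ell$, the scheme \eqref{euler} started at zero reads $x_t=(\alpha+\beta A)x_{t-1}+\eta_t$. Fix $\alpha$ and $\beta\neq0$ in the stable range $|\alpha|+2|\beta|<1$. Up to an invertible triangular factor on the right of $X$, this is \eqref{rec} with $\varphi+1/\varphi=(1/u-\alpha)/\beta$, and $\sup|\varphi|<1$. The choice $a_t=e_{t+j}$ gives $\I[T]\gtrsim(m-j)f_j^2$. For the signals \eqref{signal}, equation \eqref{R} gives $|f_0|\gtrsim S/N$ for $C^{-1}$ and $|f_1|\gtrsim S/N$ for $C$. This Langevin trajectory therefore reaches the threshold of Theorem~\ref{th2}(a).

\subsection{Thermal noise against Krylov methods}

For the signals of Theorem~\ref{th2}(b), noise brings no gain. For other signals it does, and the largest possible gain can be determined.

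\begin{theorem}\label{th3}
(a) For every signal,
\begin{equation}
\boxed{\I_m\le2m\sum_{k\le2m}\frac{h_k^2}{k},}\label{berg}
\end{equation}
and the constant $2$ is optimal. Moreover $\I_m\le\I^{\rm Kr}_{m'}$ whenever $m'\ge m(3+\log2m)$.

(b) Let $h_{k+1}=\varepsilon(-1)^{\lfloor\sqrt k\rfloor}$ for $k\ge0$. Then $\I_m^{\rm Kr}=2m\varepsilon^2$. The recursion
\begin{equation}
x_t=\tfrac12A(x_{t-1}+x_{t-2})-\tfrac14(x_{t-2}+2x_{t-3}+x_{t-4})+z_t,\label{wave}
\end{equation}
started at zero, has $\I\ge\varepsilon^2m\log m/200$ for all large $m$.
\end{theorem}

Suppose that (H) holds for the numbers of steps being compared. By Theorem~\ref{th1}, Krylov detectors then match any detector with $m$ steps by using $O(m\log m)$ steps. For the signal (b) with $N\varepsilon^2m\log m\asymp1$, they need of order $m\log m$ steps to match \eqref{wave}.

\begin{proof}
(a) Truncate $h$ after $h_{2m}$. Let $K$ be the orthogonal complement of $\Psi\mathcal H^2$ in the Hardy space $\mathcal H^2$ of $\mathbb C^m$-valued functions, and let $P_K$ project on it. Then $\dim K=2m$ and
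\[
\I(B)=\sum_j\|P_K(he_j)\|^2 .
\]
Let $(\psi_i)$ be an orthonormal basis of $K$. The compression to $K$ of multiplication by $w$ is nilpotent, since $w^{2m}\mathcal H^2\subset\Psi\mathcal H^2$. The traces of its powers are the Fourier coefficients of $\sum_i|\psi_i|^2$. Therefore $\sum_i|\psi_i|^2=2m$ on the circle.

We now use an elementary case of the factorization in \cite{AHMR}. For $a\ge0$ put $b_a=\sum_{k>a}h_kw^{k-1-a}/k$. Then
\[
h=\sum_aw^ab_a,\qquad\sum_a\|b_a\|^2=\sum_k\frac{h_k^2}{k}.
\]
Fix $\delta>0$. By the Fej\'er--Riesz theorem, there is a polynomial $g$ with no zero in the closed disc such that $|g|^2=\delta+\sum_a|b_a|^2$ on the circle. Multiplication by $b_a/g$ preserves $\Psi\mathcal H^2$, so
\[
P_K(he_j)=P_K\sum_a\frac{b_a}{g}\,P_K(w^age_j).
\]
The pointwise Cauchy--Schwarz inequality, followed by Bessel's inequality, gives
\begin{equation}
\I(B)\le\sum_{a,j}\|P_K(w^age_j)\|^2=\sum_{i,a,j}|\langle\bar g\psi_i,w^ae_j\rangle|^2\le\sum_i\int|g|^2|\psi_i|^2=2m\|g\|^2.
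\end{equation}
Letting $\delta\to0$ proves \eqref{berg}. If only $h_{2d}$ is nonzero and $d$ divides $m$, then $m/d$ chains of depth $d$ give equality.

Next let $\mu=\max_{d\le m}d^{-1}\sum_{k\le2d}h_k^2$. Then $\sum_{k\le n}h_k^2\le\mu\lceil n/2\rceil$ for $n\le2m$. Summation by parts in \eqref{berg} gives $\I_m\le\mu m(2+\log2m)$. Chains of the maximizing depth give $\I^{\rm Kr}_{m'}\ge\mu(m'-m)$, which completes (a).

(b) The value of $\I_m^{\rm Kr}$ is immediate. Take $\varepsilon=1$. The recursion \eqref{wave} is \eqref{rec} with $\varphi(u)=(u+u^2)/2$, for which $1-|\varphi|^2=|1-u|^2/4$ on the circle. Put
\[
b(u)=\sum_{0\le j<\lfloor m/2\rfloor}(f_j-f_{j+1})u^j .
\]
In Lemma~\ref{lang} take $a_t=u^{t-1}(1-u)b$ for $t\le\lfloor m/2\rfloor$, and $a_t=0$ otherwise. By \eqref{toep}, each such $t$ contributes $\|b\|^2$ to the sum in the numerator and at most $4\|b\|^2$ to the denominator. Hence
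\begin{equation}
\I[T]\ge\frac{\lfloor m/2\rfloor}{4}\sum_{j<\lfloor m/2\rfloor}(f_{j+1}-f_j)^2.\label{diff}
\end{equation}

Let $Y_k$ be the random walk from $0$ whose steps are $1$ or $2$ with equal probability. Its generating function is $\varphi^k$, so
\[
f_j=\sum_k(-1)^{\lfloor\sqrt k\rfloor}\,\mathbb P(Y_k=j).
\]
The walk visits each $j\ge0$ with probability $\frac23+\frac13(-\frac12)^j\ge\frac12$.

Set $j_n=3n(n+1)/2$ for $n\ge1$. A visit to $j_n$ at a time outside $[n^2,(n+1)^2)$ forces $Y_{n^2}\ge j_n$ or $Y_{(n+1)^2}\le j_n$. Each of these is a one-sided deviation of three standard deviations. By symmetry and Chebyshev's inequality, each has probability at most $1/18$. Thus
\[
(-1)^nf_{j_n}\ge\tfrac12-\tfrac29>\tfrac14 .
\]
Since $j_{n+1}-j_n=3(n+1)$, the Cauchy--Schwarz inequality gives
\[
\sum_{j_n\le j<j_{n+1}}(f_{j+1}-f_j)^2\ge\frac1{12(n+1)} .
\]
Summing over $n\lesssim\sqrt m$ in \eqref{diff} yields $\I[T]\ge m\log m/192-O(m)$.
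\end{proof}

\section{Conclusion}\label{sec4}

Under (H), a dynamics of $m$ steps is described by a matrix polynomial $B$, and all that it can learn about the signal is measured by the number $\I(B)$. For subcritical positive factors, the best rate is set by the motion of the edges of the bulk. This gives a precise form to the suggestion of \cite{ALO} that kinetics finds the signal at the edge, with the addition that the lower edge contributes too. For other deformations, injecting fresh noise at every step can save a factor of order $\log m$ over Krylov methods, and nothing saves more.

Some questions remain open. We expect Theorem~\ref{th2} to hold for $m$ well beyond $N^{1/100}$, but have not proved it. We have treated sample covariance matrices of Gaussian returns without a market mode, and the drifts $C$ and $C^{-1}$. The correlation matrix normalized by sample variances, and the drift shifted to the lower edge that is used in \cite{ALO}, are not covered. Finally, we have no closed expression for $\I_m$ for a general signal.

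\appendix

\section{The deformed Marchenko--Pastur law}\label{AppA}

Let $\sigma_j$ be the eigenvalues of $\Sigma$. The deformed MP law $\rho_\Sigma$ has a Cauchy transform $g_\Sigma(x)=\int\rho_\Sigma(dx')/(x-x')$ determined by \cite{MP,SC}
\begin{equation}
qg_\Sigma(x)+\frac{1-q}{x}=\frac1\omega,\qquad
x=J(\omega):=\omega+\frac1P\sum_j\frac{\omega\sigma_j}{\omega-\sigma_j}.\label{MPeq}
\end{equation}
For nonreal $x$, the solution is taken in the region $s(\omega):=P^{-1}\sum_j\sigma_j^2/|\omega-\sigma_j|^2<1$. We use the following form of the rigidity theorem of \cite{KY}.

\medskip\noindent
\textbf{Theorem.} \textit{Let $q\in(0,1)$ and let the $\sigma_j$ lie in a compact subset of $(0,\infty)$. Suppose, uniformly in $N$, that $\rho_\Sigma$ is supported on one interval whose edges are separated from $0$ and from each other, that the values of $\omega$ at the edges are separated from all the $\sigma_j$, and that the density is bounded below away from the edges. Then, for every $\epsilon>0$ and with probability tending to one, each eigenvalue of $C$ is within $N^{-2/3+\epsilon}$ of the corresponding quantile of $\rho_\Sigma$.}
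\medskip

Assume \eqref{signal} and put $\omega=1+\sqrt q/z$. Using $\omega\sigma/(\omega-\sigma)=-\omega+\omega^2/(\omega-\sigma)$, we obtain the exact formula
\begin{equation}
J=(1+\sqrt q\,z)\Big(1+\frac{\sqrt q}{z}\Big)-\frac{\sqrt q}{N}(z+\sqrt q)^2L'(z).\label{J}
\end{equation}
On a fixed disc of radius larger than one, the last term is holomorphic and $O(N^{-1/2})$. On that disc $s=|z|^2(1+o(1))$, and the same holds for derivatives. Outside it $s>1$, because all but $o(N)$ of the $\sigma_j$ are $1+o(1)$.

The set $s=1$ is thus a single curve close to the unit circle. Its image is one interval, with edges within $O(N^{-1/2})$ of $x_\pm$ and a density close to the MP density. The hypotheses of the theorem follow, since $|\theta_j|\le\theta_*<1$.

This gives the condition of (H) on the spectrum. Let $F(x)=p_k(y(x))$, where $y(x)$ is either map in \eqref{cases} and $k\le4m$. Rigidity also gives
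\[
\frac1N\tr F(C)=\int F\,d\rho_\Sigma+O(k^3N^{-2/3+\epsilon}),
\]
and the error is $O(N^{-3/5})$. Under noise, $\int F\,d\rho_I=0$.

Let $\eta=N^{-1/100}$. Consider the contour $x=(1+\sqrt q\,z)(1+\sqrt q/z)$ with $|z|=1-\eta$. It surrounds both supports and excludes $x=0$. On it $|F|\lesssim k$ and $|dx/dz|\gtrsim\eta$. Solve \eqref{MPeq} at fixed $x$, to first order in the last term $\delta J$ of \eqref{J}. This gives
\begin{equation}
g_\Sigma-g_I=\frac{\delta J}{q\omega^2}\,\frac{d\omega}{dx}+O(N^{-1}\eta^{-3})=\frac1N\frac{dL}{dx}+O(N^{-1}\eta^{-3}).
\end{equation}
For both choices of $w$ in \eqref{R}, direct substitution shows that $y(x)=w+1/w$. A counterclockwise turn in $x$ is a clockwise turn in $w$. Cauchy's formula therefore yields
\begin{equation}
\int F\,d\rho_\Sigma=-\frac1N\CT\Big[p_k(y)\,w\,\frac{dL}{dw}\Big]+O(N^{-1}\eta^{-4}).
\end{equation}
By \eqref{CT}, the main term is $h_k$ for
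\[
Nh(w)=-\frac{Q(w)}{\gamma(1-w^2)}\,\frac{dL}{dw}.
\]
This is \eqref{R}. Finally $\sup_k|h_k|\lesssim S/N=O(N^{-1/2})$, so (H) holds.

\section{Gaussian approximation}\label{AppB}

We prove Lemma~\ref{clt} by the Stein kernel method \cite{NP}. Condition on a matrix $A$ that satisfies the bounds in (H). Let $E$ run over an orthonormal basis of the symmetric $m\times m$ matrices. Let $F$ be the vector of the centered variables $\tr(H_kE)/\sqrt2$ for $0\le k\le2m$. Its dimension is $O(m^3)$.

Each coordinate of $F$ is a centered quadratic form in $Z$. Gaussian integration by parts gives
\begin{equation}
\E[F_\alpha\phi(F)]=\sum_\beta\E[M_{\alpha\beta}\,\partial_\beta\phi(F)],\qquad
M_{\alpha\beta}=\tfrac12\nabla_ZF_\alpha\cdot\nabla_ZF_\beta .
\end{equation}
For $\alpha=(k,E)$ and $\beta=(l,E')$ we have $M_{\alpha\beta}=N^{-1}\tr\big(EZ^T(p_kp_l)(A)ZE'\big)$. Its standard deviation is $O(m^2N^{-1/2})$, and its mean is $N^{-1}\tr(p_kp_l)(A)\,\tr(EE')$.

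The polynomial $p_kp_l-\delta_{kl}$ is a combination of $p_1,\dots,p_{4m}$ with coefficients $O(m)$. By (H), the mean is therefore $\delta_{\alpha\beta}+O(m^2N^{-1/2})$. Hence
\begin{equation}
\Delta:=\E\|M-I\|_{\rm HS}=O(m^5N^{-1/2}).
\end{equation}

Let $G$ be an independent standard Gaussian vector and $F_t=\sqrt t\,F+\sqrt{1-t}\,G$. Let $\phi$ be smooth and compactly supported, with $|\phi|\le1$. Two further integrations by parts in $G$ give
\begin{equation}
\Big|\frac d{dt}\E\phi(F_t)\Big|=\frac12\big|\E\langle M-I,\nabla^2\phi(F_t)\rangle\big|
=\frac{\big|\E[\phi(F_t)\langle M-I,GG^T-I\rangle]\big|}{2(1-t)}\le\frac{\Delta}{1-t}.\label{stein}
\end{equation}

Near $t=1$ we integrate by parts in $Z$ instead. Let $\chi\in[0,1]$ be a smooth function of $\|M-I\|_{\rm HS}^2$, equal to $1$ below $1/16$ and to $0$ above $1/4$. Then $\mathbb P(\chi\ne1)\le4\Delta$. Where $\chi\ne0$ we have $\|M^{-1}\|\le2$ and
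\begin{equation}
(\partial_\alpha\phi)(F_t)=\frac1{2\sqrt t}\sum_\beta(M^{-1})_{\alpha\beta}\,\nabla_ZF_\beta\cdot\nabla_Z[\phi(F_t)].
\end{equation}
Insert this in $\frac d{dt}\E[\chi\phi(F_t)]$ and move $\nabla_Z$ off $\phi(F_t)$. What remains are bounded factors and polynomials of fixed degree in $(Z,G)$, whose moments are bounded by powers of $N$. So, for $t\ge\frac12$, the derivative is at most $N^{K}/\sqrt{1-t}$ in absolute value, with a fixed $K$.

Use this bound for $1-t\le N^{-2K-2}$, and \eqref{stein} elsewhere. The total variation distance between $F$ and $G$ is then $O(\Delta\log N+N^{-1})=o(1)$.

Finally, $\E H_k=N^{-1/2}\tr p_k(A)\,I$. By (H), the vector of means differs from the one stated in the lemma by $O(mN^{-1/10})=o(1)$ in Euclidean norm. A shift of this size changes a standard Gaussian law by $o(1)$ in total variation. All bounds are uniform in $A$, and averaging over $A$ completes the proof. \qed

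\end{document}
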